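# The number of paths in dynamic system optimum problems with first-in-first-out constraints: Entropy bounds and a capacity law for a signalized corridor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many paths a path-based dynamic system optimum model needs to match its intersection-movement-based counterpart when the path set is chosen optimally. The setting is simultaneous route and departure time choice with the link transmission model and first-in-first-out (FIFO) constraints. We introduce a quantity $E$ that is computed from link counts alone: the entropy of merging minus the entropy of diverging, per vehicle. In any network, every FIFO path flow uses at least $e^{E}$ paths. Conversely, consider rational single-destination link flows in which no vehicles leave a link at a higher flow rate than they entered it. If the time grid may be refined, then $E$ equals the least path entropy up to an additive term logarithmic in the numbers of links and original intervals. We then study a corridor with one origin-destination pair, fixed-time signals, and $n$ stages of $d$ parallel links. With FIFO and $J$ paths, $d\le J\le d^n$, its long-run throughput is at most $(J/d)^{1/(n-1)}$ on every grid. This value is attained on a suitable grid whenever it is an integer. For fixed $d$ and a suitable polynomial demand, every path set of subexponential size therefore raises the optimal cost by a factor of at least $d-o(1)$. In the same corridor, $d^2$ paths are asymptotically optimal without FIFO, and so is an intersection-movement-based FIFO model of polynomial size.

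**Keywords:** Dynamic traffic assignment; system optimum; first-in-first-out; path generation; intersection movement; entropy.

## 1. Introduction

System optimum dynamic traffic assignment gives the best performance that a road network can deliver, and so provides a standard against which control measures are judged. Its models can be grouped by their decision variables. Link-based models record the flow on each link by destination (e.g., Ziliaskopoulos, 2000; Long and Szeto, 2019). Path-based models record it by route (e.g., Peeta and Mahmassani, 1995; Qian et al., 2012). Long et al. (2018) proposed intersection-movement-based models, which record it by destination and next link.

Long et al. (2018) compared the three types for the dynamic system optimum simultaneous route and departure time choice (DSO-SRDTC) problem, using the link transmission model (LTM) of Yperman (2007). They proved that all three have the same optimal total system travel cost (TSTC) when first-in-first-out (FIFO) is ignored. FIFO makes the problems non-convex (Carey, 1992), and they showed that the optima can then differ. Their main argument for intersection movements over paths is that neither path enumeration nor path generation is needed.

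That argument leaves a question open. Path generation rests on the expectation that a small set of good paths exists, even if it is hard to find. Carathéodory's theorem justifies this expectation for static flows. *If the best small path set were supplied free of charge, would a path-based FIFO model be as good as the intersection-movement-based one?* We show that it need not be, and we identify the obstruction.

The closest earlier results fall into three groups. First, Graf et al. (2024) proved that dynamic link flows between one origin and one destination decompose into walk flows and cycles of zero travel time, under very general FIFO loading. Their theorem concerns existence, whereas ours concern size. Second, some dynamic flows are known to have exponentially long descriptions. Cominetti et al. (2022) constructed equilibria with exponentially many phases. Bläsius et al. (2023) constructed maximum flows that need exponentially many paths with different transit times. In those examples the link flows themselves are exponentially complex. In ours they are periodic over a horizon of polynomial length, FIFO alone causes the growth, and approximate optima are affected too. Third, Akamatsu (1997) expressed the path entropy of static logit assignment through link flows. That formula concerns the most dispersed path flows, whereas we bound the most concentrated ones.

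Our method borrows from other fields. The concavity argument on a link is the data-processing argument of information theory (Cover and Thomas, 2006). The relation between stretching, folding, and entropy comes from dynamical systems (Pesin, 1977; Ruelle, 1978, 1996), and our constructions are modeled on the baker's map. We are not aware of an earlier use of these ideas to bound path sets in dynamic assignment.

This paper makes three contributions.

First, we give a lower bound on the number of paths in any FIFO path flow. It holds in general networks with any number of origin-destination (OD) pairs and is computed from link counts (Theorem 1).

Second, for rational single-destination link flows, we construct a FIFO path flow on a refined grid whose entropy meets this bound up to a logarithmic term and an explicit term for platoon compression (Theorem 2).

Third, for a family of signalized corridors, we bound throughput and TSTC in terms of the number of paths $J$. The bounds are asymptotically attained whenever $(J/d)^{1/(n-1)}$ is an integer (Theorems 3 and 4). They give an exponential separation between path-based and intersection-movement-based FIFO models (Corollary 1).

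Section 2 reviews the formulations. Section 3 develops the entropy bounds, and Section 4 treats the corridor. Section 5 contains numerical examples and Section 6 concludes. All proofs are in Appendix A.

## 2. The DSO-SRDTC problems

### 2.1. Notations

We use the model of Long et al. (2018), with the interval length made explicit. Each origin has one source link and each destination has one destination link, on which vehicles remain. No link is of both kinds. All nodes other than origins and destinations are called general.

| Symbol | Meaning |
|---|---|
| $A,\ A_R,\ A_S$ | sets of all links, source links, and destination links |
| $A(j),\ B(j)$ | sets of links leaving and entering node $j$ |
| $T$ | length of the horizon, an integer |
| $\delta=1/N,\ K=NT$ | length and number of grid intervals, with $N$ a positive integer |
| $\tau_a,\ \iota_a$ | free-flow and backward-wave travel times, positive integers |
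| $G_a$ | storage capacity |
| $Q_a(t),\ C_a(t)$ | inflow and outflow capacities per unit time, constant between consecutive integer times |
| $D,\ n_{OD}$ | total demand and number of OD pairs |
| $U_a(t),\ V_a(t)$ | cumulative inflow and outflow, called the link curves |
| $u_a(k),\ v_a(k)$ | inflow and outflow during interval $k$ |

All cumulative curves are continuous, non-decreasing, zero for $t\le0$, and linear on each grid interval.

### 2.2. An overview of the three formulations

The LTM constraints are

$$V_a(t)\le U_a(t-\tau_a),\quad U_a(t)\le V_a(t-\iota_a)+G_a,\quad U_a'(t)\le Q_a(t),\quad V_a'(t)\le C_a(t). \tag{1}$$

Only the third applies to destination links.

The flow on each link is divided into classes $c$, with curves $U_{ac}$ and $V_{ac}$. A class is a destination in a **link-based vector** $\mathbf x$, a destination and a next link in an **intersection-movement-based vector** $\mathbf y$, and a path in a **path-based vector** $\mathbf z$. A path may repeat a link, in which case each traversal is a separate class. The class curves satisfy the first inequality of (1), obey flow conservation at general nodes, and deliver every OD demand by time $T$. Departure times are free.

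**Definition 1 (FIFO vector).** A vector is a FIFO vector if, for every link $a\notin A_S$ and grid time $t$, there is a real entry time $e_a(t)$ such that

$$V_{ac}(t)=U_{ac}(e_a(t))\quad\text{for all classes }c. \tag{2}$$

This combines Definitions 15–17 of Long et al. (2018). The TSTC is

$$\eta=\alpha\sum_{a\notin A_S}\int_0^T[U_a(t)-V_a(t)]\,dt+\sum_{a\in A_S}\sum_{k=1}^K\psi_a(k\delta)\,u_a(k). \tag{3}$$

Here $\psi_a$ charges $\beta$ per unit time before the destination's arrival window and $\gamma$ per unit time after it, with $0<\beta<\alpha<\gamma$.

### 2.3. Small path sets

**Definition 2 (Path count and path entropy).** Let $D_p$ be the total flow on path $p$ in $\mathbf z$. The path count $J(\mathbf z)$ is the number of paths with $D_p>0$. The path entropy is $H(\mathbf z)=\sum_p (D_p/D)\ln(D/D_p)$.

Note that $H(\mathbf z)\le\ln J(\mathbf z)$. The standard Carathéodory argument gives the following baseline.

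**Proposition 1.** Let $\mathbf z$ be a path-based vector.

(i) Some path-based vector has the same link curves and at most $2|A|K+n_{OD}$ paths. It can be taken to be a FIFO vector if $\mathbf z$ is one.

(ii) Some path-based vector, not necessarily FIFO, has at most $2|A|T+n_{OD}$ paths and a TSTC of at most $\eta(\mathbf z)+(\alpha+\gamma)D$.

See Appendix A.1 for the proof.

The bound in (ii) does not depend on the grid. Without FIFO, a small path set is thus always available at an extra cost of at most $\alpha+\gamma$ per traveler. Section 4 shows that (ii) fails with FIFO.

## 3. Entropy bounds for the problems with FIFO constraints

### 3.1. Entropy production

Let $\varphi(q)=q\ln q$, with $\varphi(0)=0$. For a non-negative vector $\mathbf w$, put

$$h(\mathbf w)=\varphi\Big(\sum_c w_c\Big)-\sum_c\varphi(w_c).$$

This is the total flow times the entropy of its shares. The function $h$ is concave and positively homogeneous, and hence superadditive. If $\mathbf w$ has at most $m$ positive entries, then $0\le h(\mathbf w)\le(\sum_c w_c)\ln m$.

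**Definition 3 (Entropy production).** The entropy production at general node $j$ during interval $k$ is

$$\sigma_j(k)=h\big((v_a(k))_{a\in B(j)}\big)-h\big((u_b(k))_{b\in A(j)}\big)=\sum_{b\in A(j)}\varphi(u_b(k))-\sum_{a\in B(j)}\varphi(v_a(k)). \tag{4}$$

The entropy production per vehicle is $E=D^{-1}\sum_j\sum_k\sigma_j(k)$.

The two expressions in (4) agree by flow conservation. In the first, the merge term measures the uncertainty about the link from which a passing vehicle came, and the diverge term measures the uncertainty about its next link. The quantity $E$ depends only on the link curves. By homogeneity, it is unchanged when the same curves are read on a finer grid.

### 3.2. A lower bound for general networks

For a path-based vector, let $\mathbf u_a(k)$ and $\mathbf v_a(k)$ be the vectors of class inflows and outflows. Let $P_a$ be the set of classes with positive flow on link $a$.

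**Proposition 2.** Let $\mathbf z$ be a path-based FIFO vector, and let $a\notin A_S$ carry flow. For $0\le k_1<k_2\le K$,

$$\sum_{k=k_1+1}^{k_2}h(\mathbf u_a(k))\le\sum_{k=k_1+1}^{k_2}h(\mathbf v_a(k))+[U_a(k_2\delta)-V_a(k_2\delta)]\ln|P_a|. \tag{5}$$

Moreover, at every general node $j$ and in every interval $k$,

$$\sum_{b\in A(j)}h(\mathbf u_b(k))-\sum_{a\in B(j)}h(\mathbf v_a(k))=\sigma_j(k). \tag{6}$$

See Appendix A.2 for the proof.

Inequality (5) says that a FIFO link cannot separate paths that enter it mixed. Equation (6) says that the mixing added at a node is fixed by the link counts, whichever paths are used. All of this mixing must therefore reach the destinations.

**Theorem 1.** In any network and on any grid, every path-based FIFO vector satisfies

$$H(\mathbf z)\ge E,\qquad\text{and hence}\qquad J(\mathbf z)\ge e^{E}.$$

See Appendix A.3 for the proof.

If no vehicle is delayed, the inflow and outflow terms of each intermediate link cancel in $E$. Queues destroy this cancellation, and $E$ can then grow in proportion to the length of a route.

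### 3.3. An upper bound for single-destination networks

**Definition 4 (Packets and compression).** For $a\notin A_S$, a triple $\pi=(a,k,l)$ is a packet if

$$I_\pi=[U_a((k-1)\delta),U_a(k\delta)]\cap[V_a((l-1)\delta),V_a(l\delta)]$$

has positive length $w_\pi$. Its stretch is $\lambda_\pi=\ln(u_a(k)/v_a(l))$. The compression per vehicle is

$$\Lambda=D^{-1}\sum_\pi w_\pi\max\{0,-\lambda_\pi\}.$$

A packet consists of the vehicles that enter link $a$ in interval $k$ and leave it in interval $l$. The link multiplies their time headways by $e^{\lambda_\pi}$.

**Theorem 2.** Suppose that there is one destination. Let $\mathbf x$ be a link-based vector with rational entries on a grid of $K$ intervals. On some refinement of this grid, there is a path-based FIFO vector $\mathbf z$ with the same link curves and with the following properties.

(i) $E\le H(\mathbf z)\le E+2\Lambda+3\ln(2|A|K)+2$.

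(ii) Suppose that the network is acyclic and that, along every path, the largest values of $|\lambda_\pi|$ on its links add up to at most $\ln R$. Then, for each $\varepsilon\in(0,1)$, a set of at most $R(4|A|K/\varepsilon)^2$ paths carries at least $(1-\varepsilon)D$ vehicles.

See Appendix A.4 for the proof.

When $\Lambda=0$, Theorems 1 and 2 determine the least path entropy of a FIFO decomposition up to an additive logarithmic term. Part (ii) gives a condition under which a small path set carries nearly all of the flow: each route meets few queues, and each queue changes flow rates by a moderate factor.

## 4. A signalized corridor

### 4.1. The network

Fix integers $n,d\ge2$. The general nodes are $0,1,\dots,n$. Stage $j\in\{1,\dots,n\}$ consists of $d$ parallel links $(j,0),\dots,(j,d-1)$ from node $j-1$ to node $j$. A source link with free-flow time 1 enters node 0, and a destination link leaves node $n$. These two links have unlimited capacities and storage. There are $d^n$ paths.

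Signal cycle $c$ is the period $[cd,(c+1)d)$, and its phase $i$ is $[cd+i,cd+i+1)$. Link $a=(j,i)$ has

$$Q_a(t)=\begin{cases}d&\text{in phase }i\text{ of every cycle},\\0&\text{otherwise},\end{cases}\qquad C_a(t)=1,\qquad \tau_a=\iota_a=d-i,\qquad G_a=2d^2.$$

Each node thus opens one outgoing link at a time, and each link ends in a bottleneck. A stage can discharge at most $d$ vehicles per unit time.

All travelers wish to arrive at time $t^*$, which is the least multiple of $d$ with $t^*\ge D+(n+2)d$. The horizon is $T=2t^*$. For $d\le J\le d^n$, write

$$r_J=(J/d)^{1/(n-1)}\in[1,d].$$

### 4.2. Capacity with a limited number of paths

**Theorem 3.** The following statements hold in the corridor.

(i) Let $d\le J\le d^n$. On any grid, a path-based FIFO vector with at most $J$ paths delivers at most $r_J\theta+8nd^4$ vehicles in any time window of length $\theta$.

(ii) Let $r\in\{1,\dots,d\}$ and $J=dr^{n-1}$, so that $r_J=r$. If $r^{n-1}$ divides $N$, there is a path-based FIFO vector $\mathbf z_r$ with at most $J$ paths that delivers $dr$ vehicles per cycle until the demand is exhausted.

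See Appendices A.5 and A.6 for the proof.

Part (i) allows any choice of paths, departure times, and vehicle holding. The long-run capacity with $J$ paths is therefore exactly $r_J$ whenever $r_J$ is an integer. The other formulations reach the full capacity $d$ much more cheaply.

**Proposition 3.** The link curves of $\mathbf z_d$ are also those of

(i) a link-based FIFO vector, for every $N$;

(ii) an intersection-movement-based FIFO vector, for every $N$ divisible by $d$; and

(iii) a path-based vector with $d^2$ paths, for every $N$, if FIFO is not required.

See Appendix A.7 for the proof.

### 4.3. Total system travel cost

Put $\kappa=\beta\gamma/(\beta+\gamma)$. The least total schedule delay cost at a single bottleneck of capacity $r$ is $\kappa D^2/(2r)$ (Vickrey, 1969; Arnott et al., 1990). A limit on the number of paths acts as such a bottleneck.

**Theorem 4.** Consider the corridor with $D\ge9nd^4$.

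(i) Let $d\le J\le d^n$. On any grid, a path-based FIFO vector with at most $J$ paths satisfies

$$\eta\ge\frac{\kappa(D-9nd^4)^2}{2r_J}. \tag{7}$$

With $r_J$ replaced by $d$, this bound holds for every vector of each formulation.

(ii) The vector $\mathbf z_r$ satisfies

$$\eta\le\frac{\kappa D^2}{2r}+\gamma(n+4)dD. \tag{8}$$

With $r=d$, this bound also holds for the vectors of Proposition 3.

**Corollary 1.** Fix $d,\alpha,\beta,\gamma$, put $D=n^2d^4$, and let $n\to\infty$. Let $\bar\eta^*$ be the optimal TSTC of the intersection-movement-based FIFO model with $N=d$, which has $O(n)$ links and $O(n^2)$ intervals. Then $\bar\eta^*=(1+O(1/n))\kappa D^2/(2d)$, and the following statements hold.

(i) On any grid, a path-based FIFO vector with $e^{o(n)}$ paths costs at least $(d-o(1))\bar\eta^*$.

(ii) For fixed $\rho\in[1,d)$, a path-based FIFO vector of cost at most $\rho\bar\eta^*$ has $\Omega((d/\rho)^n)$ paths.

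(iii) If $N=e^{o(n)}$, the optimum of the path-based FIFO model with all $d^n$ paths available is $(d+o(1))\bar\eta^*$.

See Appendix A.8 for the proofs of Theorem 4 and Corollary 1.

Parts (i) and (ii) answer the question in the introduction: in this corridor, no small set of good paths exists. Part (iii) shows that the gap between the intersection-movement-based and path-based FIFO optima in Theorem 5 of Long et al. (2018) can exceed any constant factor, even with one OD pair. The lower of the two costs is physically achievable up to a factor $1+o(1)$, because $\mathbf z_d$ describes trajectories without overtaking.

The separation persists if vehicle holding is forbidden. Such constraints can only raise the path-based costs. Also, when $d^2$ divides $D$, every link in $\mathbf z_d$ discharges at capacity whenever it has a queue.

## 5. Numerical examples

The values in this section are evaluated directly from the formulas above.

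**Example 1. One platoon in a three-stage corridor.** Let $d=2$, $n=3$, and $D=4$. In $\mathbf z_2$, each path $(i_1,i_2,i_3)$ carries half a vehicle. Table 1 gives its entry times, measured from the start of the relevant cycle.

Table 1. Entry times of path $(i_1,i_2,i_3)$ in Example 1.

| Stage | Start | Duration | Paths entering together |
|---|---|---|---|
| 1 | $i_1+i_2/2+i_3/4$ | 1/4 | 1 |
| 2 | $i_2+i_3/2$ | 1/2 | 2 |
| 3 | $i_3$ | 1 | 4 |

At each of nodes 1, 2, and 3, two equal streams merge into one link. Hence $E=3\ln2$, and Theorem 1 shows that all eight paths are needed to reproduce these link curves under FIFO. Without FIFO, paths 000, 010, 101, and 111 suffice. Paths 000 and 010 then enter link $(1,0)$ together but leave it in different phases.

**Example 2. The cost of a restricted path set.** By Theorem 4, the cost with $J$ paths is, as $D\to\infty$, at least $d/r_J$ times the intersection-movement-based FIFO optimum with $N=d$. Table 2 evaluates this bound for $d=2$. Without FIFO, four paths give a limiting ratio of 1 in every row.

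Table 2. Lower bounds for Example 2, rounded down.

| $n$ | Ratio, $J=10$ | Ratio, $J=100$ | Ratio, $J=1000$ | Paths needed for ratio 1.05 |
|---|---|---|---|---|
| 10 | 1.67 | 1.29 | 1.00 | $6.6\times10^2$ |
| 20 | 1.83 | 1.62 | 1.44 | $4.1\times10^5$ |
| 40 | 1.91 | 1.80 | 1.70 | $1.6\times10^{11}$ |

## 6. Conclusions

Under FIFO, a link cannot undo the mixing of paths that takes place at nodes. This gives a lower bound on the path count that is computed from link counts and holds in every network. For rational single-destination flows without compression, the corresponding entropy bound is tight up to a logarithmic term when the grid may be refined. In the signalized corridor, the same principle determines the capacity available to $dr^{n-1}$ paths. There, the advantage of intersection movements over paths is exponential even when the path set is chosen optimally.

The corridor is a constructed worst case and uses time-varying capacities. We have not shown that optimal flows need many paths when capacities are constant, and Theorem 2 does not cover several destinations. The size of $E$ in real networks is also unknown, although it can be evaluated from time-resolved link counts.

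## Appendix A: Proofs

We use the log-sum inequality $\sum_i a_i\ln(a_i/b_i)\ge(\sum_i a_i)\ln(\sum_i a_i/\sum_i b_i)$ for $a_i\ge0$ and $b_i>0$. Terms with zero flow are omitted.

### A.1. Proof of Proposition 1

(i) Only finitely many paths carry flow, because $\tau_a\ge1$. Multiply all curves of each such path $p$ by a number $s_p\ge0$. This preserves path conservation and the class free-flow inequalities. It also preserves (2), with the same entry times.

Keeping the link curves and OD totals unchanged imposes at most $2|A|K+n_{OD}$ linear equations on $(s_p)$. These have the non-negative solution $s_p\equiv1$. A basic non-negative solution has at most as many positive entries as there are equations.

(ii) Replace every class curve by the linear interpolation of its values at integer times. The result is feasible, because the delays are integers and the capacities are constant between integer times.

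The total occupancy in (3) is cumulative departures minus cumulative arrivals. Interpolation changes the integral of each of these two monotone curves by at most $D/2$. Arrivals stay in the same unit period, within which $\psi_a$ varies by at most $\gamma$. The TSTC therefore rises by at most $(\alpha+\gamma)D$. Now apply the argument of (i), with equations at integer times only. □

### A.2. Proof of Proposition 2

Write $\mathbf U_a$ and $\mathbf V_a$ for the vectors of class curves. Each component of $\mathbf U_a$ is constant wherever their sum $U_a$ is constant. Hence there is a function $\mathbf W$ on $[0,U_a(T)]$ with $\mathbf U_a(t)=\mathbf W(U_a(t))$.

Between $U_a((k-1)\delta)$ and $U_a(k\delta)$, the derivative $\mathbf W'$ is the probability vector $\mathbf u_a(k)/u_a(k)$. Put $g=h(\mathbf W')$. Then $0\le g\le\ln|P_a|$, and

$$h(\mathbf u_a(k))=\int_{U_a((k-1)\delta)}^{U_a(k\delta)}g(q)\,dq. \tag{A1}$$

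Summing (2) over classes gives $V_a(t)=U_a(e_a(t))$. Therefore $\mathbf V_a(t)=\mathbf W(V_a(t))$ at every grid time. Thus $\mathbf v_a(k)$ is the integral of $\mathbf W'$ from $V_a((k-1)\delta)$ to $V_a(k\delta)$. Jensen's inequality and homogeneity give

$$h(\mathbf v_a(k))\ge\int_{V_a((k-1)\delta)}^{V_a(k\delta)}g(q)\,dq. \tag{A2}$$

Subtracting (A2) from (A1) and summing, we obtain

$$\sum_{k=k_1+1}^{k_2}[h(\mathbf u_a(k))-h(\mathbf v_a(k))]\le\int_{V_a(k_2\delta)}^{U_a(k_2\delta)}g-\int_{V_a(k_1\delta)}^{U_a(k_1\delta)}g.$$

Since $V_a\le U_a$, the bounds on $g$ yield (5).

At a general node, path conservation pairs each incoming class with an outgoing class of equal flow. The class terms on the left of (6) therefore cancel. What remains is the last expression in (4). □

### A.3. Proof of Theorem 1

At time $T$, all links outside $A_S$ are empty. Thus (5) gives $\sum_k h(\mathbf v_a(k))\ge\sum_k h(\mathbf u_a(k))$ on these links. Summing (6) over general nodes and intervals gives

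$$DE=\sum_{b\notin A_R}\sum_kh(\mathbf u_b(k))-\sum_{a\notin A_S}\sum_kh(\mathbf v_a(k))\le\sum_{b\in A_S}\sum_kh(\mathbf u_b(k))-\sum_{a\in A_R}\sum_kh(\mathbf u_a(k)).$$

The last sum is non-negative. Each path enters exactly one destination link, once. After padding with zeros, the vectors $\mathbf u_b(k)$ with $b\in A_S$ therefore add up to $(D_p)_p$. Superadditivity gives $DE\le h((D_p)_p)=DH(\mathbf z)$. □

### A.4. Proof of Theorem 2

Rescale time so that $\delta=1$. Treat each positive interval inflow of the destination link as a further packet, with $I_\pi=[U_a(k-1),U_a(k)]$ and $\lambda_\pi=0$. The packets of any other link form the common refinement of two partitions into at most $K$ intervals each. The total number $\nu$ of packets is thus at most $2|A|K$. Sets of area zero are ignored below.

*Step 1: Trajectories.* Represent the vehicles on link $a$ by points $(q,\zeta)\in[0,U_a(T)]\times[0,1]$, with flow measured by area. The vehicle of rank $q$ enters when $U_a(t)=q$ and leaves when $V_a(t)=q$. The coordinate $\zeta$ is auxiliary. Packet $\pi$ is the rectangle $I_\pi\times[0,1]$.

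Consider a general node with total flow $f>0$ in interval $l$. Partition $[0,1]$ into segments of lengths $v_a(l)/f$, one for each incoming link. Partition it again into segments of lengths $u_b(l)/f$, one for each outgoing link.

A vehicle that leaves $a$ at time $t$ is placed at relative position $\zeta$ in the segment of $a$. It enters the link $b$ whose segment contains this point. Its new rank is $U_b(t)$, and its new auxiliary coordinate is its relative position in the segment of $b$.

This rule scales rank by $u_b(l)/v_a(l)$ and the auxiliary coordinate by the reciprocal. It is an area-preserving bijection from the vehicles reaching the node to those leaving it.

By the free-flow inequality, every packet $(a,k,l)$ has $l>k$. Following the rule backward and forward therefore places every point on a unique finite trajectory from a source link to the destination link. The trajectories have total mass $D$, meet the demands, and reproduce the link curves. A trajectory enters a link at most once in any interval. Hence it meets a packet at most once, and $u_a(k)\le D$.

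*Step 2: The FIFO vector.* Call the set of trajectories with a given sequence of packets a group. There are finitely many groups, and each follows one path.

The passage from one given packet to the next is an increasing affine map in each coordinate separately. A point makes that passage exactly when its image lies in the rectangle of the next packet. A group is therefore an intersection of pulled-back packet rectangles. It is itself a rectangle in each of its packets. Its left side lies on the left side of one of these packets, and its bottom side lies on the bottom side of one of them.

Each group enters and leaves each of its links at a constant rate, during periods with rational endpoints. Choose a refinement of the grid that contains all these endpoints. The path curves are then linear on its intervals.

The vehicles that have left link $a$ by time $t$ are exactly those of rank at most $V_a(t)$. This gives (2), with any $e_a(t)$ satisfying $U_a(e_a(t))=V_a(t)$. Since $V_a(t)\le U_a(t-\tau_a)$, it also gives the class free-flow inequalities. We have obtained a path-based FIFO vector $\mathbf z$.

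*Step 3: The mass of a group.* Draw a trajectory at random in proportion to flow. Let it have coordinates $(q_s,\zeta_s)$ in its successive packets $\pi_s$, and let $\mu$ be the mass of its group. Define

$$\xi=\min_s\frac{q_s-\min I_{\pi_s}}{D},\qquad \omega=\min_s\frac{\zeta_sw_{\pi_s}}{D},\qquad S=\sum_s|\lambda_{\pi_s}|.$$

Within one packet, the points at which either fraction is below $y$ occupy an area of at most $yD$, for each fraction separately. Hence

$$\Pr(\xi<y)\le\nu y,\qquad\Pr(\omega<y)\le\nu y. \tag{A3}$$

Let $\theta_s$ be the time that the group takes to enter the link of $\pi_s$. It equals the width of the group in $\pi_s$ divided by the relevant inflow $u_a(k)$. The time taken to leave is the same width divided by $v_a(l)$. Thus $\theta_{s+1}=e^{\lambda_{\pi_s}}\theta_s$.

In the packet that supplies the left side of the group, the width is at least $\xi D$. Since $u_a(k)\le D$, the entry duration there is at least $\xi$. It follows that $\theta_s\ge\xi e^{-S}$ for every $s$.

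In the packet $\pi_s$ that supplies the bottom side, the height is at least $\zeta_s\ge\omega D/w_{\pi_s}$. The width there is $\theta_su_a(k)\ge\theta_sw_{\pi_s}$. Consequently,

$$\mu\ge D\,\xi\,\omega\,e^{-S}. \tag{A4}$$

*Step 4: The bounds.* By (A3), both $\ln(1/\xi)$ and $\ln(1/\omega)$ have expectation at most $\int_0^\infty\min\{1,\nu e^{-y}\}\,dy=\ln\nu+1$. The path of the trajectory carries at least $\mu$ vehicles, so (A4) gives

$$H(\mathbf z)\le\mathbb E\ln(D/\mu)\le\mathbb E S+2\ln\nu+2. \tag{A5}$$

Next, $\mathbb ES=D^{-1}\sum_\pi w_\pi|\lambda_\pi|=D^{-1}\sum_\pi w_\pi\lambda_\pi+2\Lambda$. With $b$ denoting the destination link,

$$\sum_\pi w_\pi\lambda_\pi=\sum_{a\notin A_S}\sum_k[\varphi(u_a(k))-\varphi(v_a(k))]=DE+\sum_{a\in A_R}\sum_k\varphi(u_a(k))-\sum_k\varphi(u_b(k)).$$

The source sum is at most $D\ln D$. The destination sum is at least $D\ln(D/K)$. Thus $\mathbb ES\le E+2\Lambda+\ln K$. Together with (A5) and Theorem 1, this proves (i).

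Under the assumptions of (ii), $S\le\ln R$. By (A3), both $\xi$ and $\omega$ are at least $\varepsilon/(2\nu)$ with probability at least $1-\varepsilon$. By (A4), every such trajectory uses a path carrying at least $D\varepsilon^2/(4\nu^2R)$ vehicles. There are at most $R(2\nu/\varepsilon)^2$ such paths. □

### A.5. Proof of Theorem 3(i)

First take a window of consecutive whole cycles, of length $\theta$. All sums over $k$ refer to this window.

Let $M_j$ be the volume passing node $j$, and let $M_{ji}$ be the part that enters link $(j+1,i)$. The stages together hold at most $G=2nd^3$ vehicles at any time. Hence $|M_j-M_{j'}|\le G$ for all $j,j'$.

Put $Y_j=\sum_k\sum_ih(\mathbf u_{(j,i)}(k))$. Apply (5) to stages $1,\dots,n-1$ and (6) to nodes $1,\dots,n-1$. Since $Y_1\ge0$ and $|P_a|\le J$,

$$\sum_{j=1}^{n-1}\sum_k\sigma_j(k)\le Y_n+G\ln J. \tag{A6}$$

Each link of a stage has $v_a(k)\le\delta$, so $\varphi(v_a(k))\le v_a(k)\ln\delta$. Each link is open for a total time $\theta/d$. Flow conservation and two uses of the log-sum inequality give, for $1\le j\le n-1$,

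$$\sum_k\sigma_j(k)\ge\sum_i\sum_ku_{(j+1,i)}(k)\ln\frac{u_{(j+1,i)}(k)}{\delta}\ge\sum_iM_{ji}\ln\frac{dM_{ji}}{\theta}\ge M_j\ln\frac{M_j}{\theta}. \tag{A7}$$

Let $J_i$ be the number of used paths through link $(n,i)$. Then $\sum_iJ_i\le J$ and $Y_n\le\sum_iM_{n-1,i}\ln J_i$. The third expression in (A7) and the log-sum inequality give

$$\sum_k\sigma_{n-1}(k)-Y_n\ge\sum_iM_{n-1,i}\ln\frac{dM_{n-1,i}}{\theta J_i}\ge M_{n-1}\ln\frac{dM_{n-1}}{\theta J}. \tag{A8}$$

Use (A7) for $j\le n-2$ and (A8) for $j=n-1$ in (A6). This yields

$$\sum_{j=1}^{n-1}M_j\ln\frac{M_j}{\theta}-M_{n-1}\ln\frac Jd\le G\ln J. \tag{A9}$$

Let $M=\min_{1\le j\le n-1}M_j$, and suppose that $M>r_J\theta$. Then $M>\theta$, and $q\ln(q/\theta)$ is increasing for $q\ge\theta$. Also, $M_{n-1}\le M+G$ and $\ln(J/d)=(n-1)\ln r_J\ge0$. Inequality (A9) therefore implies

$$(n-1)M\ln\frac{M}{r_J\theta}\le2G\ln J\le2Gn\ln d.$$

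Since $M\ln(M/y)\ge M-y$ and $n\le2(n-1)$, we get $M\le r_J\theta+4G\ln d$. This bound is immediate if $M\le r_J\theta$. The number of arrivals thus satisfies

$$M_n\le r_J\theta+G(1+4\ln d)\le r_J\theta+8nd^4-6nd^3,$$

where we used $\ln d\le d-1$.

An arbitrary window of length $\theta$ within the horizon is covered by whole cycles of total length at most $\theta+2d$. This adds at most $2dr_J\le2d^2\le6nd^3$ to the bound. □

### A.6. Proof of Theorem 3(ii)

Let $F(i)=\{i,i+1,\dots,i+r-1\}$, reduced modulo $d$. List its elements as $F_0(i)<\dots<F_{r-1}(i)$, so that $F_m(i)\ge m$. Every phase belongs to exactly $r$ of the sets $F(i)$.

Send a platoon through node 0 at rate $r$ for one cycle. Each vehicle enters the source link one time unit earlier. A vehicle that enters link $(j,i)$ at time $cd+i+s$, with $0\le s<1$, leaves it at time

$$(c+1)d+F_m(i)+(rs-m),\qquad m=\lfloor rs\rfloor. \tag{A10}$$

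It then enters the link that is open at that time, or the destination link if $j=n$.

Suppose that the platoon passes node $j-1$ at rate $r$ throughout one cycle. Link $(j,i)$ then receives flow at rate $r\le d$ in phase $i$. By (A10), it discharges at rate 1 in the phases $F(i)$ of the next cycle. The platoon therefore passes node $j$ at rate $r$ throughout that cycle. By induction, all flow capacities are respected.

The travel time in (A10) is $d-i+(F_m(i)-m)+(r-1)s\ge\tau_{(j,i)}$.

Send platoons in consecutive cycles, scaling down the last so that the total is $D$. Since $\iota_a\le d$, the difference $U_a(t)-V_a(t-\iota_a)$ counts vehicles from at most three platoons. It is at most $3d\le G_a$. On every link, the exit time is a strictly increasing function of the entry time alone, so (2) holds.

The path of a vehicle is determined by its initial phase and by the subinterval of length $r^{-(n-1)}$ that contains its initial value of $s$. Hence at most $dr^{n-1}$ paths are used. Within a platoon, the vehicles of one path pass node $j\le n-1$ at a constant rate during a period of length $r^{j-(n-1)}$. Its endpoints are multiples of $r^{-(n-1)}$. They pass node $n$ at a constant rate during whole phases. All path curves are thus linear on grid intervals.

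Finally, put

$$t_0=t^*-\frac{\gamma}{\beta+\gamma}\,\frac Dr,$$

and let the first platoon arrive in cycle $\lfloor t_0/d\rfloor$. Departures begin no earlier than $t^*-D-(n+1)d-1\ge0$. Arrivals end no later than $t^*+D+d\le T$. This defines $\mathbf z_r$. □

### A.7. Proof of Proposition 3

For $r=d$, we have $F_m(i)=m$. The link curves change slope only at integer times. Summing (2) over paths proves (i).

On link $(j,i)$ with $j<n$, the vehicles bound for link $(j+1,m)$ enter at a constant rate while $m/d\le s<(m+1)/d$. They leave at a constant rate during phase $m$. On the source link and in the last stage, the movement curves change slope only at integer times. All movement curves are therefore linear on grid intervals when $d$ divides $N$. Summing (2) over paths with the same next link proves (ii).

For (iii), take the $d^2$ alternating sequences $(i_1,i_2,\dots,i_{n+1})=(i,i',i,i',\dots)$. For each full platoon, send one vehicle along each path $(i_1,\dots,i_n)$. It enters stage $j$ at rate 1 during phase $i_j$, and leaves at rate 1 during phase $i_{j+1}$ of the next cycle. Its travel time is $d+i_{j+1}-i_j\ge d-i_j$.

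Each link carries $d$ of these paths, which enter together and leave in distinct phases. After scaling the last platoon, the link curves equal those of $\mathbf z_d$. □

### A.8. Proofs of Theorem 4 and Corollary 1

*Theorem 4(i).* The vehicles whose schedule delay cost in (3) is at most $y$ arrive within a window of length $y/\beta+y/\gamma+\delta\le y/\kappa+1$. By Theorem 3(i), there are at most $r_Jy/\kappa+9nd^4$ of them. Hence

$$\eta\ge\int_0^\infty\max\{0,\,D-9nd^4-r_Jy/\kappa\}\,dy=\frac{\kappa(D-9nd^4)^2}{2r_J}.$$

For an arbitrary vector, the arrival rate is at most $d$, and the same argument applies with $d$ in place of $r_J$.

*Theorem 4(ii).* If the vehicle of arrival rank $q$ were charged at time $t_0+q/r$, the total schedule delay cost would be $\kappa D^2/(2r)$. In $\mathbf z_r$, it arrives in cycle $\lfloor t_0/d\rfloor+\lfloor q/(dr)\rfloor$. Every instant of that cycle, including its endpoint, is within $2d$ of $t_0+q/r$. The additional schedule delay cost is thus at most $2\gamma dD$.

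Each trip takes at most $(n+1)d+1\le(n+2)d$. Since $\alpha<\gamma$, inequality (8) follows. The bound depends only on the link curves and holds on every grid, so it covers the vectors of Proposition 3.

*Corollary 1.* With $D=n^2d^4$, the corrections in (7) and (8) have relative size $O(1/n)$. This gives the value of $\bar\eta^*$. It also shows that a path-based FIFO vector with at most $J$ paths costs at least

$$(1-O(1/n))\,\frac{d}{r_J}\,\bar\eta^*. \tag{A11}$$

For a vector with fewer than $d$ paths, take $J=d$.

If $J=e^{o(n)}$, then $r_J\to1$, which proves (i).

If the cost is at most $\rho\bar\eta^*$, then (A11) gives $r_J\ge(1-O(1/n))d/\rho$. For large $n$ this excludes $J=d$, so $J$ may be taken to be the actual path count. Thus $J=dr_J^{\,n-1}=\Omega((d/\rho)^n)$, which proves (ii).

If $N=e^{o(n)}$, Proposition 1(i) replaces any path-based FIFO vector by one of equal cost with at most $2|A|NT+1=e^{o(n)}$ paths. Part (i) then gives the lower bound in (iii). The vector $\mathbf z_1$ exists on every grid and gives the matching upper bound. □

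## References

Akamatsu, T., 1997. Decomposition of path choice entropy in general transport networks. Transp. Sci. 31(4), 349–362.

Arnott, R., de Palma, A., Lindsey, R., 1990. Economics of a bottleneck. J. Urban Econ. 27(1), 111–130.

Bläsius, T., Feilhauer, A., Westenfelder, J., 2023. Dynamic flows with time-dependent capacities. arXiv:2302.07657.

Carey, M., 1992. Nonconvexity of the dynamic traffic assignment problem. Transp. Res. Part B 26(2), 127–133.

Cominetti, R., Correa, J., Olver, N., 2022. Long-term behavior of dynamic equilibria in fluid queuing networks. Oper. Res. 70(1), 516–526.

Cover, T.M., Thomas, J.A., 2006. Elements of Information Theory, second ed. Wiley, Hoboken.

Graf, L., Harks, T., Schwarz, J., 2024. A decomposition theorem for dynamic flows. arXiv:2407.04761.

Long, J., Szeto, W.Y., 2019. Link-based system optimum dynamic traffic assignment problems in general networks. Oper. Res. 67(1), 167–182.

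Long, J., Wang, C., Szeto, W.Y., 2018. Dynamic system optimum simultaneous route and departure time choice problems: Intersection-movement-based formulations and comparisons. Transp. Res. Part B 115, 166–206.

Peeta, S., Mahmassani, H.S., 1995. System optimal and user equilibrium time-dependent traffic assignment in congested networks. Ann. Oper. Res. 60(1), 81–113.

Pesin, Ya.B., 1977. Characteristic Lyapunov exponents and smooth ergodic theory. Russian Math. Surveys 32(4), 55–114.

Qian, Z.S., Shen, W., Zhang, H.M., 2012. System-optimal dynamic traffic assignment with and without queue spillback: Its path-based formulation and solution via approximate path marginal cost. Transp. Res. Part B 46(7), 874–893.

Ruelle, D., 1978. An inequality for the entropy of differentiable maps. Bol. Soc. Brasil. Mat. 9(1), 83–87.

Ruelle, D., 1996. Positivity of entropy production in nonequilibrium statistical mechanics. J. Stat. Phys. 85, 1–23.

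Vickrey, W.S., 1969. Congestion theory and transport investment. Am. Econ. Rev. 59(2), 251–260.

Yperman, I., 2007. The link transmission model for dynamic network loading. Ph.D. dissertation, Katholieke Universiteit Leuven.

Ziliaskopoulos, A.K., 2000. A linear programming model for the single destination system optimum dynamic traffic assignment problem. Transp. Sci. 34(1), 37–49.
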